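# Optimally Fair Coin Flipping Implies Key Agreement, for Any Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Every $r$-round two-party coin-flipping protocol can be biased by $\Omega(1/r)$, and oblivious transfer suffices to achieve bias $O(1/r)$. Haitner, Makriyannis and Omri showed that, for constant $r$, bias below $c/\sqrt r$ implies infinitely-often key agreement. They left open protocols whose number of rounds grows with the security parameter. We settle this for optimally fair protocols: bias $O(1/r)$ implies infinitely-often key agreement for every unbounded round complexity $r$. The proof uses only fail-stop attacks and assumes nothing about how the protocol is built.

The known approach needs a forecaster that fools every efficient test, and such forecasters are only known to exist with constant error. Following the event-conditional approach of Noarov, Ramalingam, Roth and Xie, we ask instead for forecasts that are unbiased for the four tests our argument uses. Combined with a new key distillation protocol, this shows that, absent key agreement, the correlation between two parties' outputs is bounded by what an observer can efficiently predict, up to any inverse-polynomial error.

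The same theorem gives an exact threshold for differential privacy. Any computationally private two-party protocol for XOR that is noticeably more accurate than randomized response implies infinitely-often key agreement.

## 1 Introduction

Which cryptographic assumptions are needed to flip a coin as fairly as possible? Two parties exchange $r$ messages and output a common random bit. Either party may stop early, and the other must then output a bit anyway. Two rates govern the bias that this makes possible:

1. One-way functions suffice for bias $O(1/\sqrt r)$ [ABC+85, Cle86].
2. Every protocol admits an efficient attack with bias $\Omega(1/r)$ [Cle86]. Moran, Naor and Segev [MNS09] matched this bound using oblivious transfer. Protocols with bias $O(1/r)$ are called *optimally fair*.

Haitner, Makriyannis and Omri [HMO18] proved that beating the first rate requires public-key cryptography when $r$ is constant. They asked whether the reduction extends to super-constant $r$.

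Their proof runs through forecasting. An attacker predicts the parties' private bits from the transcript, and treats the predictions as true conditional probabilities. The forecaster, due to Haitner, Nissim, Omri, Shaltiel and Silbak [HNO+18], is indistinguishable from the truth by every efficient test. This strong guarantee has a price:

1. It is obtained by repeatedly improving the forecaster. Each improvement can raise the running time to a power, so only constant error is reachable.
2. In an $r$-round protocol, the effects that an attacker must detect can have size $1/\sqrt r$. Once $r$ grows, constant error hides them.

How much of that guarantee does the argument need?

### 1.1 Overview of Our Results

Noarov, Ramalingam, Roth and Xie [NRRX23] faced a similar problem with calibration. They observed that a downstream procedure can treat forecasts as true probabilities once the forecasts are unbiased on the few events that the procedure uses. Those events may depend on the forecasts themselves. We apply this idea with an eavesdropper as the downstream procedure.

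Suppose a protocol ends with Alice holding $x\in[-1,1]$ and Bob holding $y\in[-1,1]$. Let $V_+$ and $V_-$ be the reductions in squared error that a predictor achieves for $(x+y)/2$ and $(x-y)/2$, given the transcript.

**Theorem (Informal).** *If infinitely-often key agreement does not exist, then for every inverse polynomial $\delta$, some efficient predictor satisfies*
$$\mathbb E[xy]\le V_++\min\{V_+,V_-\}+\delta.$$

To prove it, we build one key agreement protocol that does not depend on any forecaster. The protocol is secure whenever the inequality fails for the true conditional expectations. We then train a forecaster against the eavesdropper who breaks it. The main technical step is to make the protocol efficient when the inequality fails by only an inverse-polynomial *relative* margin.

#### 1.1.1 Applications

**Warm-up: private XOR.** Randomized response computes the XOR of two bits with $\varepsilon$-differential privacy and accuracy $(1+\tanh^2(\varepsilon/2))/2$. Any noticeable improvement, for any $\varepsilon$, implies infinitely-often key agreement (Theorem 5.1).

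**Fair coin flipping.** For every constant $C$ and every polynomially bounded $r$, an $r$-round protocol with bias at most
$$\min\left\{\frac Cr,\ \frac1{128\sqrt r}\right\}$$
implies infinitely-often key agreement (Theorem 5.2). This covers optimally fair protocols of every unbounded round complexity. Taking $r$ constant and $C$ large recovers the theorem of [HMO18]. For growing $r$, we do not resolve biases between $\omega(1/r)$ and $o(1/\sqrt r)$, which their question also includes.

### 1.2 Related Work

**Assumptions for fair coin flipping.** Cleve and Impagliazzo [CI93] gave an inefficient fail-stop attack with bias $\Omega(1/\sqrt r)$. The attack of [HMO18], the closest work to ours, is a computational version of it. Our Lemma 5.5 also descends from their martingale argument, and uses quadratic variation as in [BHMO18].

Black-box separations were proved in [DLMM11, DMM14], and for all round complexities by Maji and Wang [MW20, MW21]. These rule out classes of constructions, but do not derive a primitive from a given protocol. To our knowledge, no public-key consequence was known for a protocol with growing $r$.

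**Prediction and indistinguishability.** Tailoring forecasts to their users goes back to decision calibration [ZKS+21], and is developed for general prediction-dependent events in [NRRX23]. We can sample protocol executions, so we use the standard offline training loop [TTV09, HKRR18], made uniform as in [VZ13]. Simulators have been used to transfer information-theoretic statements to the computational setting in [JP14, CDV24]. We claim no novelty for Section 3 itself.

**Key distillation.** Our repetition step is Maurer's advantage distillation [Mau93]. Its efficiency in the satellite model is studied in [GM94, JMR18], and criteria for a positive key rate appear in [MW99, GGK20]. Alternating repetition and parity steps is also a known technique [GL03]. The new part is Lemma 4.4, which amplifies a small gap at polynomial cost for sources specified only by second moments.

**Private XOR.** The information-theoretic optimum is due to [GMPS13], and [GKM+16] showed that near-optimal computational accuracy implies oblivious transfer. An advantage exceeding a large constant times $\varepsilon^2$ implies key agreement [HNO+18], and even oblivious transfer [HMSS19]. We obtain the exact threshold for key agreement.

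## 2 Preliminaries

All algorithms receive the security parameter $1^\kappa$. PPT means uniform probabilistic polynomial time. An inverse polynomial is an efficiently computable function bounded below by $\kappa^{-O(1)}$.

We describe algorithms using real numbers. Truncation to polynomially many bits causes exponentially small errors, which we omit.

### 2.1 Protocols and Key Agreement

A PPT protocol with one-bit outputs has *agreement* if the outputs are equal except with negligible probability. An eavesdropper has *advantage* $\nu$ if she guesses Alice's output from the transcript with probability $1/2+\nu$.

An *infinitely-often key agreement* (io-KA) is a protocol with agreement for which there is an infinite set of $\kappa$ on which every PPT eavesdropper has at most negligible advantage. The following standard fact is proved in Appendix A.

**Lemma 2.1.** *If io-KA does not exist, every PPT protocol with agreement has a PPT eavesdropper with inverse-polynomial advantage for all large $\kappa$.*

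### 2.2 Predictions

Fix a PPT protocol with transcript $\tau$ and outputs $(x,y)\in\Omega=\{\pm1\}^2$. A *forecaster* is a circuit $p$ mapping transcripts to distributions on $\Omega$.

**Definition 2.2 (Events and bias).** An *event* is a circuit $E$ mapping a transcript and a forecast to a vector in $[-1,1]^\Omega$. Writing $e_\omega$ for the indicator vector of $\omega$, set
$$\operatorname{bias}(p,E)=\mathbb E\big\langle E(\tau,p(\tau)),\,e_{(x,y)}-p(\tau)\big\rangle.$$
An *auditor* is a PPT algorithm that receives $p$ and outputs a random event, whose size is bounded by a polynomial in $\kappa$ alone. The forecaster is *$\alpha$-unbiased* for the auditor if $|\mathbb E_E\operatorname{bias}(p,E)|\le\alpha$.

### 2.3 Sources

A *source* is a distribution of triples $(x,y,z)$ with $x,y\in\{\pm1\}$. A call to the source draws a fresh triple. It gives $x$ to one party, $y$ to the other, and $z$ to the eavesdropper. The parties may publicly choose who receives $x$.

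We use the following functions of $z$:
$$a=\mathbb E[x\mid z],\qquad b=\mathbb E[y\mid z],\qquad c=\mathbb E[xy\mid z],$$
$$u=\frac{a+b}2,\qquad d=\frac{a-b}2,\qquad v=c-ab.$$
We also use the numbers
$$\rho=\mathbb E[xy],\qquad q=\Pr[x\ne y],\qquad U=\mathbb Eu^2,\qquad D=\mathbb Ed^2.$$
The *gap* of the source is $g=\rho-U$. Since $ab=u^2-d^2$,
$$g=\mathbb Ev-D.\tag{1}$$

A source is *symmetric* if the law of $(a,b,c)$ is unchanged by negating both $a$ and $b$, and by exchanging them. Any source can be made symmetric without changing $\rho$, $U$ or $D$. The parties choose their roles by a public coin, and multiply both bits by a public random sign.

## 3 Making Unbiased Predictions from Transcripts

**Theorem 3.1.** *Fix a PPT protocol, finitely many auditors and an inverse polynomial $\alpha$. Some PPT algorithm outputs a forecaster that, with probability $1-2^{-\Omega(\kappa)}$, is $\alpha$-unbiased for all the auditors.*

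> **Algorithm 1: Train-Forecaster.** Start with the uniform forecast. Repeat at most $\lceil128/\alpha^2\rceil$ times:
>
> 1. For each auditor, average $\lceil\kappa/\alpha^2\rceil$ independent events generated from the current $p$. Call the average $\bar E$.
> 2. Estimate each $\operatorname{bias}(p,\bar E)$ from $\lceil\kappa/\alpha^2\rceil$ fresh executions.
> 3. If all estimates have magnitude at most $\alpha/2$, stop.
> 4. Otherwise take a violated $\bar E$, whose estimate has sign $s$. Replace $p(\tau)$ by the Euclidean projection of $p(\tau)+\frac{s\alpha}{16}\bar E(\tau,p(\tau))$ onto the simplex.
>
> Output $p$.

*Proof.* By Hoeffding's inequality, with probability $1-2^{-\Omega(\kappa)}$ every use of Step 1 or Step 2 introduces error at most $\alpha/4$. Assume this holds. If the algorithm stops in Step 3, then $p$ is $\alpha$-unbiased.

At an update, $s\cdot\operatorname{bias}(p,\bar E)\ge\alpha/4$. Projection does not increase the distance to $e_{(x,y)}$. Hence $\mathbb E\|e_{(x,y)}-p(\tau)\|_2^2$ falls by at least
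$$2\cdot\frac\alpha{16}\cdot\frac\alpha4-4\left(\frac\alpha{16}\right)^2=\frac{\alpha^2}{64}.$$
It starts at $3/4$, so the algorithm stops in Step 3. Each update appends a circuit of fixed polynomial size to $p$, so the running time is polynomial. ∎

## 4 Connecting Predictions and Key Agreement

**Theorem 4.1.** *Assume io-KA does not exist. Fix a PPT protocol with outputs $x,y\in[-1,1]$, and an inverse polynomial $\delta$. Some PPT algorithm maps the transcript to a pair $(\hat u,\hat d)$ with $|\hat u|+|\hat d|\le1$ such that, for all large $\kappa$,*
$$\mathbb E[xy]\le V_++\min\{V_+,V_-\}+\delta,$$
*where*
$$V_+=\mathbb E[\hat u(x+y)-\hat u^2],\qquad V_-=\mathbb E[\hat d(x-y)-\hat d^2].$$

The proof rests on an information-theoretic statement, which we establish in Sections 4.1–4.3.

**Theorem 4.2 (Key distillation).** *For every inverse polynomial $\gamma$, there is a PPT protocol $\Sigma$ that calls an unknown source and has the following properties.*

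1. *It has agreement for every source.*
2. *If $\rho\ge U+\min\{U,D\}+\gamma$, then even an unbounded eavesdropper has negligible advantage.*

*The negligible functions do not depend on the source.*

A forecaster defines a fictitious source in which its forecasts are exactly correct. We make the fiction accurate enough that the eavesdropper still succeeds in it. Theorem 4.2 then says that the forecasts are informative in the fiction, and three more events carry this back to the real protocol.

*Proof of Theorem 4.1.* Each party can privately round its output to a sign with the same mean. This changes none of the quantities in the statement, so assume $x,y\in\{\pm1\}$.

Take $\Sigma$ with $\gamma=\delta/2$, and let the polynomial $M$ bound its number of calls. Implement each call by running the given protocol. By Lemma 2.1, some PPT eavesdropper has inverse-polynomial advantage $\nu$ for all large $\kappa$.

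For a forecaster $p$, let $S_p$ be the source in which $z=\tau$ is a real transcript and $(x,y)$ is drawn from $p(\tau)$. Let $\hat u$ and $\hat d$ be the means of $(x+y)/2$ and $(x-y)/2$ under $p(\tau)$. The source $S_p$ has $U=\mathbb E\hat u^2$ and $D=\mathbb E\hat d^2$.

Three auditors output the fixed events
$$E_\omega=\omega_1\omega_2,\qquad E_\omega=\hat u\,\frac{\omega_1+\omega_2}2,\qquad E_\omega=\hat d\,\frac{\omega_1-\omega_2}2.$$

The fourth auditor chooses a uniform $j\in[M]$. It draws $j-1$ real triples, $M-j$ triples from $S_p$, and coins for $\Sigma$ and the eavesdropper. It hard-wires these into an event. Coordinate $\omega$ of the event indicates whether the eavesdropper wins when the calls return the real triples, then $(\omega,\tau)$, then the simulated triples. The size of this circuit does not depend on $p$. By telescoping, its expected bias is $1/M$ times the difference between her success probabilities on the real source and on $S_p$.

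Apply Theorem 3.1 with $\alpha=\min\{\delta/20,\nu/(2M)\}$, and fix an $\alpha$-unbiased output $p$. The eavesdropper has advantage at least $\nu/2$ on $S_p$. By Theorem 4.2, for large $\kappa$ the parameters of $S_p$ satisfy
$$\rho<U+\min\{U,D\}+\gamma.$$
The first three auditors give, for the real protocol,
$$\mathbb E[xy]\le\rho+\alpha,\qquad V_+\ge U-2\alpha,\qquad V_-\ge D-2\alpha.$$
So the claimed inequality holds for this $p$ with error $\gamma+5\alpha\le3\delta/4$.

The final algorithm trains $p$ and then evaluates it. Averaging over the training preserves the inequality, because the minimum is concave. Training failures contribute a negligible error. ∎

### 4.1 Operations on Sources

We build new sources using four operations. In each, the new $z$ is everything the eavesdropper sees.

- **Noise$(\lambda)$.** Each party privately keeps its bit with probability $\lambda$, and otherwise replaces it by a uniform sign.
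- **Xor.** Draw two samples. Each party multiplies its two bits.
- **Rep.** Draw two samples. Each party announces whether its two bits are equal. Repeat until both say yes. Each party then outputs its repeated bit.
- **Wave$(N,\lambda)$.** Draw $N$ samples and a public uniform phase $\varphi\in[0,2\pi)$. Alice outputs a sign with mean $\lambda\cos(\varphi+N^{-1/2}\sum_kx_k)$. Bob does the same with his bits, using independent coins.

All four operations preserve symmetry. On a symmetric source, each trial of Rep succeeds with probability $(1+\rho^2)/4\ge1/4$. Discarded trials are independent of the accepted one, so they do not affect $a$, $b$ or $c$.

A *program* is a sequence of operations, each applied to the source produced by the previous one. Its *length* is the number of bits describing it, with $N$ written in binary. On a symmetric source, a program of length $\ell$ uses $2^{O(\ell)}$ calls and operations in expectation.

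A constant relative gap can be handled by classical advantage distillation. Appendix B gives the calculation.

**Lemma 4.3.** *Fix $\eta\in(0,1)$. If a symmetric source has $\rho>0$ and $U\le(1-\eta)\rho$, then some program of length $O_\eta(\log(2/\rho))$ produces a source with $\max\{q,\mathbb E|u|\}\le1/16$.*

The cost of that method is exponential in a power of $1/\eta$. We need inverse-polynomial $\eta$, so we must first enlarge the gap.

### 4.2 Amplifying a Small Gap

**Lemma 4.4.** *There is an absolute constant $g_*>0$ with the following property. If a symmetric source has $0<g\le g_*$ and $D\le2g$, then some program of length $O(\log(1/g))$ produces a source with*
$$g'\ge g^{0.999},\qquad \frac{D'}{g'}\le\frac Dg+g^{0.2}.$$

By (1), the gap is a difference of two terms. We must multiply both by almost exactly the same factor. Wave arranges for them to depend in the same way on one uniform phase. A tree of the other operations then magnifies both. All implicit constants in this subsection are absolute.

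**Lemma 4.5 (The Wave step).** *Under the hypotheses of Lemma 4.4, take $N=\lceil g^{-10}\rceil$, and take $\lambda$ within $g^2$ of $\frac14e^{(1-U-D)/2}$. For one sample of* Wave$(N,\lambda)$*, let*
$$\psi=\varphi+N^{-1/2}\sum_ku_k\pmod{2\pi},\qquad \zeta=N^{-1/2}\sum_kd_k.$$
*Then $\psi$ is uniform and independent of $z_1,\dots,z_N$, and $\zeta$ has mean $0$ and variance $D$. Outside an event that depends only on $z_1,\dots,z_N$ and has probability $\exp(-\Omega(g^{-0.1}))$, we have $|\zeta|\le g^{0.45}$, and the output satisfies*
$$a,b=\frac{\cos\psi}4+O(g^{0.45}),\qquad d=-\frac{\zeta\sin\psi}4+O(g^{1.35}),\qquad v=(g+D)\frac{\sin^2\psi}{16}+O(g^{1.9}).$$

A *filter* is a randomized map from $\{\pm1\}^n$ to $\{+1,-1,\bot\}$ that does not always output $\bot$. It *accepts* when its output is a sign. For independent input bits with mean vector $m$, let $A(m)$ be its acceptance probability. Let $F(m)$ be its mean output conditional on acceptance.

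A program without Wave has the same effect as each party applying one filter to its own $n$ bits, conditional on both accepting. The filter outputs $\bot$ if any equality test in the program's tree fails.

**Lemma 4.6 (Perturbing a filter).** *Fix a filter and $h\in[-1/4,1/4]^n$. Let the pairs $(x_j,y_j)$ be independent, with means $a_j,b_j$ and covariances $v_j$. Put $d_j=(a_j-b_j)/2$ and*
$$s=\sum_j\left(|a_j-h_j|+|b_j-h_j|+\sqrt{|v_j|}\right).$$
*Let $w$ be the probability that both parties accept. Conditional on this, let $d'$ be half the difference of their output means, and let $v'$ be their covariance.*

*Then $w\le8^nA(h)^2$ and $\partial_jF(h)=O(1)$. If $s$ is below an absolute constant, then*
$$w=A(h)^2(1+O(s)),\qquad d'=\sum_j\partial_jF(h)\,d_j+O(s^2),\qquad v'=\sum_j(\partial_jF(h))^2v_j+O(s^3).$$

Lemmas 4.5 and 4.6 are proved in Appendix B. They identify the factor that we want to make large. Take independent uniform phases $\psi_j$, and put $h_j=\frac14\cos\psi_j$. Define
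$$H=\sum_j(\partial_jF(h))^2\,\frac{\sin^2\psi_j}{16},\qquad \widehat{\mathbb E}[\,\cdot\,]=\frac{\mathbb E[A(h)^2\,\cdot\,]}{\mathbb E[A(h)^2]}.$$
The *gain* of the filter is $G=\widehat{\mathbb E}H$.

**Lemma 4.7.** *For every $L$, there is a program of length $O(L)$ without* Wave *whose filter has $128^L$ inputs and gain at least $(7/4)^L/32$.*

*Proof.* We track $G$ and $R=\widehat{\mathbb E}F(h)^2$. For the identity filter, $G=R=1/32$. The law of $F(h)$ under $\widehat{\mathbb E}$ is symmetric about zero, and each operation below preserves this. Subscripts $1,2$ refer to the two independent subtrees of an operation.

Noise$(\lambda)$ multiplies both $G$ and $R$ by $\lambda^2$.

For Xor, $A=A_1A_2$, $F=F_1F_2$ and $H=H_1F_2^2+H_2F_1^2$. Thus $R'=R^2$ and $G'=2RG$, so $G/R$ doubles.

For Rep, $A=A_1A_2(1+F_1F_2)/2$, and
$$F=\frac{F_1+F_2}{1+F_1F_2},\qquad H=\frac{H_1(1-F_2^2)^2+H_2(1-F_1^2)^2}{(1+F_1F_2)^4}.$$
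The product of the two weighted laws is therefore reweighted by $(1+F_1F_2)^2/(1+R^2)$. This gives $R'=2R/(1+R^2)$ and
$$G'=\frac2{1+R^2}\,\widehat{\mathbb E}_1\widehat{\mathbb E}_2\!\left[\frac{H_1(1-F_2^2)^2}{(1+F_1F_2)^2}\right]\ge\frac{2G(1-R)^2}{1+R^2}.$$
For the inequality, average over the sign of $F_2$ using $(1+t)^{-2}+(1-t)^{-2}\ge2$, and then apply Jensen's inequality. So Rep multiplies $G/R$ by at least $(1-R)^2$.

Starting from $R=2^{-5}$, apply Xor once and Rep six times. The values of $R$ entering the Rep steps are at most $2^{-10},\dots,2^{-5}$. These steps therefore multiply $G/R$ by at least $7/8$. They end with
$$R=\tanh\big(64\operatorname{artanh}2^{-10}\big)>2^{-5}.$$
Noise with a fixed constant returns $R$ to $2^{-5}$. This cycle multiplies the number of inputs by $128$ and the gain by at least $7/4$. Repeat it $L$ times. ∎

*Proof of Lemma 4.4.* Let $L$ be the largest integer with $n=128^L\le g^{-0.01}$. Apply the Wave step of Lemma 4.5, followed by the program of Lemma 4.7. The total length is $O(\log(1/g))$. Since $\log(7/4)/\log128>0.115$, the gain satisfies $G\ge2g^{-0.001}$ when $g_*$ is small enough.

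Consider $n$ independent Wave samples, with variables $\psi_j,\zeta_j$. Given the eavesdropper's views of them, define $w,d',v'$ as in Lemma 4.6. In the final source, a function $f$ of these views has expectation $\mathbb E[wf]/\mathbb E[w]$.

Suppose none of the $n$ exceptional events of Lemma 4.5 occurs. Then $s=O(ng^{0.45})=O(g^{0.44})$, and Lemma 4.6 gives
$$\begin{aligned}
w&=A(h)^2\big(1+O(g^{0.44})\big),\\
wv'&=A(h)^2\big((g+D)H+O(g^{1.3})\big),\\
w(d')^2&=A(h)^2\big(T^2+O(g^{1.3})\big),
\end{aligned}$$
where $T=\frac14\sum_j\partial_jF(h)\,\zeta_j\sin\psi_j$.

If an exceptional event occurs, all the left sides and main terms are still at most $8^ng^{-O(1)}A(h)^2$ in magnitude. The exceptional events are independent of the phases, and their union has probability at most $n\exp(-\Omega(g^{-0.1}))$. Since $n\le g^{-0.01}$, they contribute $O(g^2)\,\mathbb E A(h)^2$ to each expectation.

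The $\zeta_j$ are independent of one another and of the phases, with mean $0$ and variance $D$. Hence $\mathbb E[T^2\mid\psi_1,\dots,\psi_n]=DH$. Taking expectations, and using $G=O(n)$, we find that the final source has
$$\mathbb Ev'=G(g+D)+O(g^{1.3}),\qquad D'=GD+O(g^{1.3}).$$
By (1), $g'=Gg+O(g^{1.3})$. For small $g_*$, it follows that $g'\ge g^{0.999}$ and $D'/g'\le D/g+O(g^{0.3})\le D/g+g^{0.2}$. ∎

### 4.3 The Distillation Protocol

*Proof of Theorem 4.2.* First make the source symmetric. Suppose it satisfies the condition in item 2.

**A short program exists.** If $U\le D$, then $\rho\ge2U+\gamma$, and Lemma 4.3 applies with $\eta=1/2$.

Otherwise $g\ge D+\gamma$. Apply Lemma 4.4 until the gap exceeds $g_*$. We may take $g_*$ so small that the gap at least doubles each time, and the increments $g^{0.2}$ sum to at most $1$. Then $D/g$ stays at most $2$ throughout. The values of $\log(1/g)$ decrease geometrically, so the total length is $O(\log(2/\gamma))$. At the end, $\rho>g_*$ and $U\le(1-g_*)\rho$, so Lemma 4.3 applies with $\eta=g_*$.

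In both cases, a program of length $O(\log(2/\gamma))$ reaches $\mu:=\max\{q,\mathbb E|u|\}\le1/16$.

**Making the errors negligible.** Write $p_\pm=\Pr[x=y=\pm1\mid z]$. Then $u=p_+-p_-$ and $\mathbb E|d|\le q$.

After Xor, the new $u$ is $u_1u_2+d_1d_2$. So $q\le2\mu$ and $\mathbb E|u|\le2\mu^2$.

Rep changes $q$ to $q^2/(q^2+(1-q)^2)\le2q^2$. It multiplies $\mathbb E|u|$ by at most $4$, because it accepts with probability at least $1/4$ and
$$|p_{+,1}p_{+,2}-p_{-,1}p_{-,2}|\le\frac{|u_1|+|u_2|}2.$$

Thus Xor followed by Rep replaces $\mu$ by at most $8\mu^2$. After $\lceil\log_2\kappa\rceil$ repetitions, both $q$ and $\mathbb E|a|$ are at most $2^{-\kappa}$. Call the resulting program *good*. Its length is $O(\log(\kappa/\gamma))$.

**One protocol for all sources.** The parties do not know which program is good, so they run all of the polynomially many programs within this length bound. They restart a run if it exceeds twice the polynomial bound on its expected number of calls and operations. After $\kappa$ restarts they output $+1$. Finishing on time is a public event of probability at least $1/2$. So a good program still has $q,\mathbb E|a|=O(2^{-\kappa})$.

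For each program, the parties publicly compare $\kappa$ samples, and keep the program if at most a quarter disagree. For each kept program, Alice chooses a fresh uniform sign and sends its products with her bits from $\kappa$ further samples. Bob decodes by majority. The key is the product of these fresh signs.

A program with $q>1/3$ is kept with probability $2^{-\Omega(\kappa)}$. A program with $q\le1/3$ causes a decoding error with probability $2^{-\Omega(\kappa)}$. This proves item 1.

A good program is kept except with negligible probability, and its sign is hidden up to statistical distance $O(\kappa2^{-\kappa})$. Different programs use independent samples. This proves item 2. ∎

## 5 Application: Private XOR and Fair Coin Flipping

### 5.1 Warm-up: The Exact Threshold for Private XOR

Consider a PPT protocol with inputs $s_A,s_B\in\{\pm1\}$ and a common output $O\in\{\pm1\}$. Its *accuracy* is $\Pr[O=s_As_B]$ on uniform inputs.

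Call it *$\varepsilon$-private* if, for every PPT test of $(\tau,O)$, changing one input multiplies the acceptance probability by at most $e^\varepsilon$, up to a negligible additive term. The usual computational privacy against the other party implies this condition. We allow $\varepsilon$ to depend on $\kappa$.

**Theorem 5.1.** *If io-KA does not exist, every $\varepsilon$-private protocol has accuracy at most*
$$\frac{1+\tanh^2(\varepsilon/2)}2+\operatorname{negl}(\kappa).$$

*Proof.* Let $t=\tanh(\varepsilon/2)$, so that $e^\varepsilon=(1+t)/(1-t)$. For a PPT function $f(\tau,O)\in[0,1]$, privacy gives $|\mathbb E[fs_A]|\le t\,\mathbb Ef+\operatorname{negl}$. Splitting a $[-1,1]$-valued $f$ into its positive and negative parts, we get
$$\mathbb E[2fs_A-f^2]\le\mathbb E[2t|f|-f^2]+\operatorname{negl}\le t^2+\operatorname{negl}.$$
The same holds for $s_B$.

Run the protocol on uniform inputs, publish $O$, and let the parties output $x=Os_A$ and $y=s_B$. Apply Theorem 4.1. With $f_A=O(\hat u+\hat d)$ and $f_B=\hat u-\hat d$,
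$$V_++V_-=\tfrac12\mathbb E[2f_As_A-f_A^2]+\tfrac12\mathbb E[2f_Bs_B-f_B^2]\le t^2+\operatorname{negl}.$$
The accuracy is $(1+\mathbb E[xy])/2$, and $\delta$ was an arbitrary inverse polynomial. ∎

The bound is attained when each party publishes its input by randomized response and $O$ is the product.

### 5.2 Optimally Fair Coin Flipping

An *$r$-round coin-flipping protocol* is a PPT protocol with $r=r(\kappa)\ge1$ alternating messages. Honest parties output the same uniform sign $O$. If one party aborts, the other still outputs a sign.

A *fail-stop attacker* follows the protocol, except that it may abort after computing a message and before sending it. Its *bias* is $|\Pr[\text{the honest party outputs }1]-1/2|$.

The protocol is *$\varepsilon$-fair on* an infinite set $\mathcal K$ if every PPT fail-stop attacker has bias at most $\varepsilon(\kappa)$ for all large $\kappa\in\mathcal K$. Ordinary fairness is the case $\mathcal K=\mathbb N$.

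**Theorem 5.2.** *Let $C$ be a positive integer. If an $r$-round coin-flipping protocol is $\varepsilon$-fair on an infinite set, with*
$$\varepsilon=\min\left\{\frac Cr,\ \frac1{128\sqrt r}\right\},$$
*then io-KA exists. In particular, io-KA exists if some protocol with unbounded $r(\kappa)$ is $O(1/r)$-fair.*

The second statement follows from the first by restricting to a set on which $r(\kappa)\to\infty$.

For the first, we suppose that io-KA does not exist and consider how well $O$ can be predicted from partial transcripts. Two uses of Theorem 4.1 confine the attainable score to a window of width $O(1/r)$. A third use improves any predictor by $\Omega(1/r)$. A constant number of improvements then gives a contradiction, and a constant number keeps the running time polynomial.

For the rest of the section, assume the fairness hypothesis and that io-KA does not exist. Each inequality holds for all large $\kappa\in\mathcal K$.

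**Notation.** Let the receiver of the last message send one more message, containing $O$. The other party ignores it, so fairness is unaffected. There are now $n=r+1\le2r$ messages.

Let $\tau_i$ be the first $i$ messages. Let $P_i$ be the sender of message $i$, with $P_0$ the receiver of the first. For $0\le i<n$, let $Z_i$ be the output of $P_i$ if message $i+1$ is withheld. Set $Z_n=O$. Once $\tau_i$ has been sent, $P_i$ can compute $Z_i$, while $P_{i+1}$ can privately compute both $\tau_{i+1}$ and $Z_{i+1}$.

Put $\beta=8\varepsilon$ and $B=16C$. Then
$$\beta\le B/n,\qquad \beta\sqrt{8n}\le1/4.\tag{2}$$

**Lemma 5.3.** *Let $\phi_0,\dots,\phi_{n-1}$ be weights, with $\phi_i$ computed in polynomial time from $\tau_{i+1}$ and a shared random string independent of the execution. If $\sum_i|\phi_i|\le1$ always, then*
$$\Big|\mathbb E\sum_i\phi_i(Z_i-O)\Big|\le\beta.$$

*Proof.* Split the weights by sign and by the parity of $i$. This gives four nonnegative sequences, each supported on the messages of one party.

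For one such sequence, that party draws a uniform threshold in $[0,1]$. It withholds message $i+1$ at the first $i$ for which the cumulative weight exceeds the threshold. Given the honest execution and the shared string, it aborts there with probability $\phi_i$. The other party's expected output is therefore $\mathbb E\sum_i\phi_i(Z_i-O)$. By fairness, this has magnitude at most $2\varepsilon$. Add the four bounds. ∎

A *predictor* $X$ is a PPT algorithm that computes $X_i\in[-1,1]$ from $(i,\tau_i)$, using the same random string for all $i$. From now on, an index $i$ that is not summed over is uniform on $\{0,\dots,n-1\}$. Lemma 5.3, with weights scaled by $1/n$, shows that every predictor $f$ satisfies
$$|\mathbb E f_i(Z_i-O)|\le\beta,\qquad |\mathbb E f_i(Z_{i+1}-O)|\le\beta.\tag{3}$$
Also, for every constant $t>0$,
$$|\mathbb E f_i(Z_i-O)|\le t\beta+\frac2t\,\mathbb Ef_i^2.\tag{4}$$
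To see this, apply (3) to $f_i\mathbf 1[|f_i|\le t]/t$, and use $2|f_i|\le2f_i^2/t$ on the remainder.

Define the *score* of a predictor and a reference value by
$$\Phi(X)=\mathbb E[2X_iO-X_i^2]=1-\mathbb E(O-X_i)^2,\qquad K=\mathbb E[Z_iZ_{i+1}].$$

We will apply Theorem 4.1 to *stopped protocols*. In these, the parties publish a uniform $i$ and the random string of any predictor in use. They run the coin-flipping protocol up to $\tau_i$, and then compute private outputs. The resulting $\hat u$ and $\hat d$ are again predictors, whose random strings include the published one.

**Lemma 5.4 (A narrow window).** *Some predictor has score at least $K-5B/n$. Every predictor has score at most $K+14B/n$.*

*Proof.* Use $\delta=B/n$ in both parts.

First let $P_i$ output $Z_i$, and let $P_{i+1}$ output $Z_{i+1}$. The sum of the outputs is $Z_i+Z_{i+1}$. Their difference is $\pm(Z_i-Z_{i+1})$, with the sign determined by $i$. By (3), $V_+\le\Phi(\hat u)+2\beta$ and $V_-\le2\beta$. Theorem 4.1 gives
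$$K\le\Phi(\hat u)+4\beta+\delta,$$
which proves the first claim.

Now fix a predictor $X$. Let the outputs be $(Z_i-X_i)/2$ and $(X_i-Z_{i+1})/2$. By (3), their product has expectation at least $(\Phi(X)-K-2\beta)/4$. Their sum is $(Z_i-Z_{i+1})/2$, so (3) also gives $V_+\le\beta$. Theorem 4.1 bounds the expected product by $2\beta+\delta$. Hence $\Phi(X)\le K+10\beta+4\delta$. ∎

**Lemma 5.5 (Improving a predictor).** *For every predictor $X$, there is a predictor $X'$ with*
$$\Phi(X')\ge\Phi(X)+\frac1{10240\,Bn}.$$

The sender of a message knows in advance how it will move the prediction. Fairness forces that movement to be correlated with the other party's backup output $Z_i$. Theorem 4.1 turns the correlation into a better prediction.

*Proof.* Set $X_n=O$, which can be read from $\tau_n$. Let
$$\Delta_i=X_{i+1}-X_i,\qquad I_i=\mathbf 1\Big[\sum_{j<i}\Delta_j^2<4\Big].$$
Let $\sigma$ be the first $i<n$ with $I_i=0$, or $n$ if there is none. Telescoping gives
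$$2\sum_iI_i\Delta_i(O-X_i)=(O-X_0)^2-(O-X_\sigma)^2+\sum_{i<\sigma}\Delta_i^2\ \ge\ (O-X_0)^2.$$
The inequality holds because either $X_\sigma=O$ or the last sum is at least $4$. Since $X_0$ is independent of $O$, the right side has expectation at least $1$.

We also have $\sum_iI_i\Delta_i^2\le8$, and so $\sum_iI_i|\Delta_i|\le\sqrt{8n}$. Lemma 5.3 and (2) give
$$\mathbb E\sum_iI_i\Delta_i(Z_i-X_i)\ge\frac12-\beta\sqrt{8n}\ge\frac14.\tag{5}$$

Put $\lambda=1/(128B)$. In the stopped protocol, let $P_{i+1}$ output $I_i\Delta_i/2$, and let $P_i$ output $\lambda(Z_i-X_i)/2$. By (5), the expected product is at least $\lambda/(16n)$. Theorem 4.1, with $\delta=\lambda/(64n)$, gives a predictor $\hat u$ such that
$$\frac{3\lambda}{64n}\le2V_+=\mathbb E\big[\hat u_i\big(I_i\Delta_i+\lambda(Z_i-X_i)\big)\big]-2\,\mathbb E\hat u_i^2.$$

Define
$$h_i=(I_i+\lambda)\hat u_i-I_{i-1}\hat u_{i-1},$$
omitting the second term when $i=0$. This is computable from $\tau_i$, and $\mathbb Eh_i^2\le9\,\mathbb E\hat u_i^2$.

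Write $\Delta_i=(O-X_i)-(O-X_{i+1})$ and shift the index, using $X_n=O$. The bound on $2V_+$ becomes
$$\frac{3\lambda}{64n}\le\mathbb E[h_i(O-X_i)]+\lambda\,\mathbb E[\hat u_i(Z_i-O)]-2\,\mathbb E\hat u_i^2.$$
By (4) with $t=2\lambda$, the middle term is at most $2\lambda^2\beta+\mathbb E\hat u_i^2$. By (2), $2\lambda^2\beta\le\lambda/(64n)$. Therefore
$$\mathbb E[h_i(O-X_i)]\ge\frac\lambda{32n}+\mathbb E\hat u_i^2.$$

Let $X_i'$ be $X_i+h_i/5$, clipped to $[-1,1]$. Clipping cannot increase the squared error, so
$$\Phi(X')-\Phi(X)\ge\frac25\,\mathbb E[h_i(O-X_i)]-\frac9{25}\,\mathbb E\hat u_i^2\ge\frac\lambda{80n}=\frac1{10240\,Bn}.\qquad∎$$

*Proof of Theorem 5.2.* Start with the predictor from the first part of Lemma 5.4, and apply Lemma 5.5 exactly $200000B^2$ times. This number does not depend on $\kappa$. The result is therefore a PPT predictor, and all the inequalities hold together for large $\kappa\in\mathcal K$. Its score exceeds $K-5B/n+19B/n$. This contradicts the second part of Lemma 5.4. ∎

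## 6 Conclusion and Discussion

Optimally fair coin flipping implies infinitely-often key agreement, however fast its round complexity grows. The argument never needs a forecaster that fools all efficient tests. It needs unbiasedness against one eavesdropper and three simple events, two of which depend on the forecast. That is achievable with inverse-polynomial error.

Two questions remain. For growing $r$, does bias between $\omega(1/r)$ and $o(1/\sqrt r)$ imply key agreement? Our proof uses about $(\varepsilon r)^2$ improvements, each of which can raise the running time to a power, so it does not reach this range. And does optimal fairness imply oblivious transfer? That would show that the assumption of [MNS09] is necessary.

## A Proofs from Section 2

*Proof of Lemma 2.1.* Suppose a protocol with agreement has no such eavesdropper. Enumerate all PPT eavesdroppers.

For each fixed $j$, one PPT algorithm can simulate the protocol, estimate the advantages of the first $j$ eavesdroppers to within $\kappa^{-j}/8$, and run the best. If for every large $\kappa$ one of the $j$ had advantage above $\kappa^{-j}$, this algorithm would have advantage at least $\kappa^{-j}/2$ for all large $\kappa$. So there are infinitely many $\kappa$ at which all $j$ have advantage at most $\kappa^{-j}$.

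Choose such values $\kappa_1<\kappa_2<\cdots$. Every PPT eavesdropper has at most negligible advantage on this set, so the protocol is an io-KA. ∎

## B Proofs from Section 4

*Proof of Lemma 4.3.* Apply Noise$(\lambda)$, with $\lambda$ a sufficiently small constant depending on $\eta$. This multiplies both $\rho$ and $U$ by $\lambda^2$. Using the same letters for the new source, we have $|u|\le\lambda$, $|c|\le\lambda^2$ and $U\le(1-\eta)\rho$.

Let $p_\pm=\Pr[x=y=\pm1\mid z]=(1+c\pm2u)/4$, and let $Q=\mathbb E\sqrt{p_+p_-}$. Then
$$4Q=\mathbb E\sqrt{(1+c)^2-4u^2}\ge1+\rho-(2+O(\lambda^2))U\ge(1+\rho)e^{-(2-\eta)\rho}.$$
Put $\ell=\frac12\ln(p_+/p_-)$, so that $|\ell|\le3|u|$. Let $\widetilde{\mathbb E}$ denote expectation with the law of $z$ reweighted by $\sqrt{p_+p_-}/Q$. Symmetry gives $\widetilde{\mathbb E}\ell=0$. The weight is $1+O(\lambda^2)$, so $\widetilde{\mathbb E}\ell^2\le16\rho$.

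Let $t_0$ be a large constant depending on $\eta$. Choose a power of two $N$ with $t=N\rho\in[t_0,2t_0]$, and apply Rep $\log_2N$ times. This conditions $N$ samples on Alice's bits being all equal and Bob's bits being all equal. That event has probability
$$P=2\left(\frac{1+\rho}4\right)^N+2\left(\frac{1-\rho}4\right)^N\le4\left(\frac{1+\rho}4\right)^N.$$
The resulting source has $q\le\big((1-\rho)/(1+\rho)\big)^N\le e^{-2t}$. Its overlap $\theta=2\,\mathbb E\min\{p_+,p_-\}$ satisfies
$$\theta=\frac{2Q^N}P\,\widetilde{\mathbb E}\exp\Big(-\Big|\sum_{k=1}^N\ell_k\Big|\Big)\ge\frac12e^{-(2-\eta)t-4\sqrt t}=:\theta_0,$$
by Jensen's inequality and $\widetilde{\mathbb E}|\sum_k\ell_k|\le4\sqrt t$.

For this source, $\mathbb E|u|=1-q-\theta$ and $\mathbb E|d|\le q$. Hence $\mathbb E|a|,\mathbb E|b|\le1-\theta_0$.

Finally, take the Xor of $m$ samples, where $m\in[3/\theta_0,6/\theta_0]$ is a power of two. Conditional means multiply under Xor, so the result has
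$$\mathbb E|u|\le(1-\theta_0)^m\le e^{-3}<1/16.$$
Its disagreement probability is at most $me^{-2t}\le12e^{-\eta t+4\sqrt t}$, which is at most $1/16$ for large $t_0$. The program has length $O_\eta(\log(2/\rho))$. ∎

*Proof of Lemma 4.5.* The claim about $\psi$ holds because $\varphi$ is uniform and independent of the samples. Symmetry gives $\mathbb Ed=0$, which proves the claim about $\zeta$. It also gives $\mathbb Ea^2=\mathbb Eb^2=U+D$.

Put $\sigma^2=1-U-D$ and $\bar v=g+D\le3g$. Let $X=N^{-1/2}\sum_kx_k$ and $Y=N^{-1/2}\sum_ky_k$, and define $\bar a,\bar b$ similarly from the $a_k,b_k$. For $s,t\in\{0,\pm1\}$, expand each conditional characteristic function to second order. This gives
$$\mathbb E[e^{\mathrm i(sX+tY)}\mid z_1,\dots,z_N]=\exp\Big(\mathrm i(s\bar a+t\bar b)-\frac1{2N}\sum_k\operatorname{Var}(sx_k+ty_k\mid z_k)+O(N^{-1/2})\Big).$$

By (1), each variance has expectation $(s^2+t^2)\sigma^2+2st\bar v$. By Hoeffding's inequality, all these averages are within $g^2$ of their expectations, except with probability $\exp(-\Omega(Ng^4))$. By Bernstein's inequality and $D\le2g$, we have $|\zeta|\le g^{0.45}$ except with probability $\exp(-\Omega(g^{-0.1}))$. Assume both events hold.

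Modulo $2\pi$, we have $\varphi+\bar a=\psi+\zeta$ and $\varphi+\bar b=\psi-\zeta$. By the choice of $\lambda$, the output satisfies
$$a=\tfrac14\cos(\psi+\zeta)+O(g^2),\qquad b=\tfrac14\cos(\psi-\zeta)+O(g^2),$$
$$c=\tfrac1{32}\big(e^{\bar v}\cos2\zeta+e^{-\bar v}\cos2\psi\big)+O(g^2).$$
Therefore
$$d=-\tfrac14\sin\psi\sin\zeta+O(g^2),\qquad v=\tfrac{\bar v}{32}(\cos2\zeta-\cos2\psi)+O(g^2).$$
Substituting $\sin\zeta=\zeta+O(g^{1.35})$ and $\cos2\zeta=1+O(g^{0.9})$ finishes the proof. ∎

*Proof of Lemma 4.6.* When $x_j$ and $y_j$ are independent with mean $h_j$, each value of the pair has probability at least $(3/8)^2>1/8$. This gives $w\le8^nA(h)^2$.

For $m\in[-1/2,1/2]^n$, let $\langle\cdot\rangle_m$ denote expectation over independent bits with means $m$, conditional on acceptance. Let $\xi$ be the filter's output, and set $\chi_j^m(x)=x_j/(1+m_jx_j)$. Then $|\chi_j^m|\le2$, and
$$\partial_j\ln A=\langle\chi_j^m\rangle_m,\qquad \partial_jF=\langle(\xi-F)\chi_j^m\rangle_m.$$
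Differentiating once more shows that the second partial derivatives of $F$ are also bounded by an absolute constant.

For small $s$, both $a$ and $b$ lie in $[-1/2,1/2]^n$. Consider the reference law in which all $2n$ bits are independent, with means $a$ and $b$. The true law has density
$$\Lambda=\prod_j\big(1+v_j\chi_j^a(x)\chi_j^b(y)\big)=1+\sum_jv_j\chi_j^a(x)\chi_j^b(y)+O(s^4)$$
with respect to it, since $\sum_j|v_j|\le s^2$. In particular, $\Lambda=1+O(s^2)$.

Under the reference law, the two parties remain independent after conditioning on both accepting. Write $\langle\cdot\rangle$ for this conditional expectation. Then
$$w=A(a)A(b)\langle\Lambda\rangle=A(h)^2(1+O(s)).$$
The two output means are $F(a)+O(s^2)$ and $F(b)+O(s^2)$. Taylor expansion of $F$ at $h$ gives the formula for $d'$.

Finally, writing $\xi,\xi'$ for the two outputs,
$$v'=\frac{\langle(\xi-F(a))(\xi'-F(b))\Lambda\rangle}{\langle\Lambda\rangle}+O(s^4)=\sum_jv_j\,\partial_jF(a)\,\partial_jF(b)+O(s^4).$$
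Both derivatives equal $\partial_jF(h)+O(s)$, which gives the formula for $v'$. ∎
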